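\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\pdl}{\ensuremath{\mathrm{PDL}}}
\newcommand{\dlpa}{\ensuremath{\mathrm{DL\text{-}PA}}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\chk}{\operatorname{check}}
\newcommand{\tuple}[1]{\langle #1 \rangle}
\newcommand{\sem}[1]{\lVert #1 \rVert}
\renewcommand{\phi}{\varphi}
\newenvironment{proofof}[1]
  {\par\medskip\noindent\textbf{Proof of #1.}\ }
  {\hfill$\square$\par\medskip}

\begin{document}

\title{Corrected Tableaux for\\ Dynamic Logic of Propositional Assignments:\\
A Short Proof by Reachability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Corrected Tableaux for \dlpa}
\institute{}
\maketitle
\pagestyle{plain}

\begin{abstract}
De Lima and Herzig proposed analytic tableaux for Dynamic Logic of
Propositional Assignments (\dlpa), with a polynomial space procedure for
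star-free formulas and an exponential time procedure for all formulas.
We derive soundness, completeness and both complexity bounds from one
reachability lemma. For star-free formulas the calculus is exactly theirs.
With the Kleene star, their definitions as printed are neither sound nor
complete, and our theorems concern the calculus after three local
corrections, each justified by a counterexample. A single three-clause
procedure replaces their two algorithms. It decides the full language and
can be run either in single exponential time or in polynomial space.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Dynamic Logic of Propositional Assignments (\dlpa) \cite{HLMT,BHT} is the
variant of Propositional Dynamic Logic (\pdl) \cite{FL} whose atomic programs
set propositional variables to true or to false. For instance,
$[({+}p \cup {-}p)^\ast]q$ says that $q$ holds however often $p$ is
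reassigned. A model is a single valuation, and running a sequence of
assignments on it has exactly one outcome.

De Lima and Herzig \cite{dLH} gave a tableaux calculus for checking whether a
valuation $V$ satisfies a formula $\phi_0$. Their main result has two parts:
\begin{enumerate}
\item[(A)] $V \models \phi_0$ if and only if $(V,\phi_0)$ has no closed tableau.
\item[(B)] This can be decided from the tableau rules in time
$2^{O(\len(\phi_0))}$, and in polynomial space if $\phi_0$ is star-free.
\end{enumerate}
Later, Balbiani, Herzig, Schwarzentruber and Troquard \cite{BHST} showed,
without tableaux, that polynomial space suffices for the full language.

We give a short proof of (A) and (B), which also yields the space bound of
\cite{BHST}. Twelve of the fifteen tableau rules are the positive and negative
readings of one directed graph on labelled formulas. A formula is false
exactly when some path, passing only successful tests, leads from it to a false
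variable or a false negation. For soundness we follow a shortest such path.
For completeness we show that an open saturated branch cannot contain the
start of one. The decision procedure searches for one. It never stores a
branch, compares sets of formulas or keeps track of eventualities.

For star-free formulas we prove (A) as stated in \cite{dLH}. For formulas with
stars, both directions of (A) fail under the printed definitions, so a
correction cannot be avoided. We keep the rules, taking one of them in the
form given in the appendix of \cite{dLH}, and we correct the notions of
saturation and fulfilment. Then (A) holds for all formulas, with arbitrary
tests and nested stars. We prove (B) for our own procedure, and make no claim
about the two listings in \cite{dLH}. The ingredients are familiar from work on
\pdl, above all the fulfilling chains of Abate, Gor\'e and Widmann \cite{AGW}.
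The contribution is the short common proof, together with the corrections.

Section~\ref{sec:dlpa} fixes the notation. Section~\ref{sec:tableaux} treats
(A) and Section~\ref{sec:procedure} treats (B). Section~\ref{sec:conclu}
compares the argument with earlier ones.\footnote{All proofs are given in full
in the appendix. They use no result of \cite{dLH} or \cite{BHST}.}

\section{Dynamic Logic of Propositional Assignments}
\label{sec:dlpa}

\subsection{Syntax}

An \emph{assignment} $\alpha$ maps a finite non-empty set $\dom(\alpha)$ of
propositional variables to $\{\top,\bot\}$. The assignments $p \mapsto \top$
and $p \mapsto \bot$ are written ${+}p$ and ${-}p$. Formulas and programs are
given by
\[
\phi ::= p \mid \lnot\phi \mid \phi\land\phi \mid [\pi]\phi
\qquad\qquad
\pi ::= \alpha \mid \phi? \mid \pi;\pi \mid \pi\cup\pi \mid \pi^\ast .
\]
The length $\len$ of an expression counts $1$ for each atomic formula,
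$|\dom(\alpha)|$ for each assignment $\alpha$, and $1$ for each operator.
The subformulas of a formula include those inside its tests.

\subsection{Semantics}

A \emph{valuation} $U$ is a set of variables. Its update $U^\alpha$ results
from inserting the variables that $\alpha$ maps to $\top$ and removing those
that it maps to $\bot$. For a finite sequence $\sigma$ of assignments,
$U^\sigma$ results from the successive updates. The empty sequence is $()$.

We put $U \models p$ iff $p \in U$, read $\lnot$ and $\land$ classically, and
put $U \models [\pi]\phi$ iff $W \models \phi$ whenever $(U,W) \in \sem{\pi}$.
Here $\sem{\alpha}$ consists of the pairs $(U,U^\alpha)$, and $\sem{\psi?}$ of
the pairs $(U,U)$ with $U \models \psi$. The operators $;$, $\cup$ and $^\ast$
denote composition, union and reflexive transitive closure.

\section{A Tableaux Method for Full \dlpa}
\label{sec:tableaux}

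Fix an input $(V,\phi_0)$, and let $P$ be the set of variables occurring in
$\phi_0$, including those in its assignments. A \emph{labelled formula} is a
pair $x = \tuple{\sigma,\phi}$ whose \emph{label} $\sigma$ is a finite sequence
of assignments. We call $x$ \emph{true} if $V^\sigma \models \phi$ and
\emph{false} otherwise, and write $\lnot x$ for $\tuple{\sigma,\lnot\phi}$.
The \emph{length} of $x$ is $\len(\phi)$; the label does not count.
Conjunctions and boxes, labelled or not, are \emph{compound}. Variables and
negations are \emph{exits}.

\begin{definition}[Path]
\label{def:path}
The \emph{steps} $x \to y$ are those of Table~\ref{tab:steps}. The step for a
test has a \emph{guard}; the others have none. A \emph{path} is a sequence
$x_0 \to \dots \to x_m$ with $m \geq 0$. It is \emph{enabled} if all its guards
are true.
\end{definition}

\begin{table}[t]
\[
\begin{array}{l@{\qquad}l@{\qquad}l@{\qquad}l@{\quad}l}
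x & y & \text{guard} & \text{R}^+ & \text{R}^-\\
\hline
\tuple{\sigma,\phi_1\land\phi_2}
 & \tuple{\sigma,\phi_1},\ \tuple{\sigma,\phi_2}
 & & \text{R}{\land} & \text{R}{\lor}\\
\tuple{\sigma,[\alpha]\phi}
 & \tuple{\sigma\alpha,\phi}
 & & \text{R}[\alpha] & \text{R}\tuple{\alpha}\\
\tuple{\sigma,[\psi?]\phi}
 & \tuple{\sigma,\phi}
 & \tuple{\sigma,\psi} & \text{R}[?] & \text{R}\tuple{?}\\
\tuple{\sigma,[\pi_1;\pi_2]\phi}
 & \tuple{\sigma,[\pi_1][\pi_2]\phi}
 & & \text{R}[{;}] & \text{R}\tuple{{;}}\\
\tuple{\sigma,[\pi_1\cup\pi_2]\phi}
 & \tuple{\sigma,[\pi_1]\phi},\ \tuple{\sigma,[\pi_2]\phi}
 & & \text{R}[\cup] & \text{R}\tuple{\cup}\\
\tuple{\sigma,[\pi^\ast]\phi}
 & \tuple{\sigma,\phi},\ \tuple{\sigma,[\pi][\pi^\ast]\phi}
 & & \text{R}[\ast] & \text{R}\tuple{\ast}
\end{array}
\]
\caption{The steps $x \to y$. The last two columns give the names in
\cite{dLH} of the rules for $x$ and for $\lnot x$.}
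\label{tab:steps}
\end{table}

The first lemma below is a syntactic observation. The second contains all that
we need to know about the meaning of programs.

\begin{lemma}[Shape]
\label{lem:shape}
\begin{enumerate}
\item On a path from a compound $\tuple{\sigma,\theta}$, every guard comes from
a test occurring in $\theta$, and every exit is a proper subformula of $\theta$.
\item Every path from $\tuple{\sigma,[\pi]\phi}$ to an exit visits the formula
$\phi$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Reachability]
\label{lem:reach}
\begin{enumerate}
\item An enabled path whose first member is true has only true members.
\item From every false labelled formula, an enabled path leads to a false exit.
\end{enumerate}
\end{lemma}

\begin{definition}[Tableau]
\label{def:tableau}
A \emph{tableau} for $(V,\phi_0)$ is a finite or infinite tree. Its root holds
$\tuple{(),\phi_0}$ and, for each $p \in P$, the true one of $\tuple{(),p}$ and
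$\tuple{(),\lnot p}$. At each inner node, one of the following rules is applied
to premises held by that node or its ancestors. The node has one child for each
alternative of the rule, which holds the formulas added.
\begin{description}
\item[(R$\lnot$)] From $\lnot\lnot x$, add $x$.
\item[(R$^+$)] From a compound $x$, add all $y$ with $x \to y$. If the step has
a guard $g$, there are instead two alternatives: add $\lnot g$, or add $y$.
\item[(R$^-$)] From $\lnot x$ with $x$ compound, there is one alternative for
each step $x \to y$: add $\lnot y$, together with the guard if there is one.
\item[(RP)] From $\tuple{\sigma,\ell}$ and any $\tuple{\sigma\alpha,\psi}$,
where $\ell \in \{p,\lnot p\}$ and $p \notin \dom(\alpha)$, add
$\tuple{\sigma\alpha,\ell}$.
\end{description}
When $x = \tuple{\sigma,[\alpha]\phi}$, both R$^+$ and R$^-$ also add
$\tuple{\sigma\alpha,p}$ for each $p$ with $\alpha(p)=\top$, and
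$\tuple{\sigma\alpha,\lnot p}$ for each $p$ with $\alpha(p)=\bot$.
\end{definition}

A \emph{branch} $b$ runs from the root to a leaf or forever. We write
$x \in b$ if one of its nodes holds $x$. The branch is \emph{saturated} if every
rule instance with premises in $b$ is applied somewhere on $b$. It
\emph{supports} a path if it contains the guards of the path and the negation of
its last member.

\begin{definition}[Fulfilment]
\label{def:fulfil}
An \emph{eventuality} $\tuple{\sigma,\lnot[\pi^\ast]\phi} \in b$ is
\emph{fulfilled} if $b$ supports a path from $\tuple{\sigma,[\pi^\ast]\phi}$
that ends at its first visit to the formula $\phi$.
\end{definition}

\begin{definition}[Closed Tableau]
\label{def:closed}
A branch is \emph{closed} if it contains some $x$ together with $\lnot x$, or if
it is saturated and has an unfulfilled eventuality. Otherwise it is
\emph{open}. A tableau is \emph{closed} if it has no open branch.
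\end{definition}

These definitions depart from Section~5 of \cite{dLH}, where infinite branches
are also admitted, in three places.
\begin{description}
\item[(C1)] There, a branch is saturated as soon as it contains some
alternative of each rule instance. We require the instance to have been applied.
\item[(C2)] There, the second alternative of R$\tuple{\ast}$ also adds
$\tuple{\sigma,\phi}$. We omit this formula, as does the table of rules in the
appendix of \cite{dLH}.
\item[(C3)] There, fulfilment asks for $\tuple{\sigma\sigma',\lnot\phi} \in b$,
where $\sigma'$ is a sequence of assignments read off the program, whether or
not its tests succeed.\footnote{The definition in \cite{dLH} reads $\sigma'$
off $\pi$, and the proofs read it off $\pi^\ast$. Example~\ref{ex:test} applies
to both readings.} We require the tests to be in $b$ as well.
\end{description}
If $\phi_0$ is star-free there are no eventualities, and none of this matters.
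A closed tableau can then be cut down to a finite one by K\"onig's lemma, so
the calculus is that of Section~3 of \cite{dLH}. In general, none of the three
changes can be dropped.

\begin{example}
\label{ex:star}
Let $V=\emptyset$, $\rho=({+}p)^\ast$ and $\phi_0=\lnot[\rho^\ast]\lnot p$, so
that $V \models \phi_0$. All labels in this example are $()$. Apply
R$\tuple{\ast}$ to $\phi_0$. The first alternative, $\lnot\lnot p$, contradicts
the root. The second is $\lnot[\rho][\rho^\ast]\lnot p$, whose own first
alternative is $\phi_0$. Without (C1), the second branch is therefore already
saturated, and it is closed because $\phi_0$ is unfulfilled. With (C1) but
without (C2), apply R$\tuple{\ast}$ to the new formula. The first alternative
gives a saturated branch, closed for the same reason. The second adds
$[\rho^\ast]\lnot p$, which contradicts $\phi_0$. In both cases a true input has
a closed tableau.
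\end{example}

\begin{example}
\label{ex:test}
Let $V=\emptyset$, $\pi=\lnot p? \cup (p?;{+}p)$ and
$\phi_0=\lnot[\pi^\ast]\lnot p \land \lnot[{+}p]\lnot p$. As $\sem{\pi}$ is the
identity, $V \not\models \phi_0$. Let $H$ consist of the following formulas:
\[
\begin{array}{l@{\quad}l}
\text{label } (): & \lnot p,\ \ \phi_0,\ \ \lnot[\pi^\ast]\lnot p,\ \
 \lnot[{+}p]\lnot p,\ \ \lnot[\pi][\pi^\ast]\lnot p,\ \
 \lnot[\lnot p?][\pi^\ast]\lnot p;\\
\text{label } {+}p: & \lnot\lnot p,\ \ p.
\end{array}
\]
Every rule instance with premises in $H$ has an alternative within $H$, so every
tableau has a branch within $H$. This branch has no contradictory pair. If it is
saturated, it contains $\tuple{{+}p,\lnot\lnot p}$, which without (C3) fulfils
its only eventuality. So a false input has no closed tableau.
\end{example}

Example~\ref{ex:star} also shows that a branch of true formulas may go round in
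a circle. To prove soundness, we therefore choose at each application of R$^-$
the first step of a \emph{shortest} enabled path to a false exit.

\begin{theorem}[Soundness]
\label{thm:sound}
If $V \models \phi_0$, then no tableau for $(V,\phi_0)$ is closed in the sense
of Definitions~\ref{def:tableau}--\ref{def:closed}.
\end{theorem}

For completeness, we show that all members of an open saturated branch are
true. By Lemma~\ref{lem:shape}, guards and exits are shorter than the start of
their path, however long the path is. Plain induction on length therefore
suffices.

\begin{theorem}[Completeness]
\label{thm:complete}
If no tableau for $(V,\phi_0)$ is closed in the sense of
Definitions~\ref{def:tableau}--\ref{def:closed}, then $V \models \phi_0$.
\end{theorem}

\section{An Optimal Procedure for Full \dlpa}
\label{sec:procedure}

To obtain a finite search, replace each label $\sigma$ by the valuation
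$V^\sigma \cap P$. A \emph{position} is a pair $\tuple{U,\phi}$ with
$U \subseteq P$. Steps and guards for positions are given by
Table~\ref{tab:steps}, with $U$ for $\sigma$ and $U^\alpha$ for $\sigma\alpha$.
Let $F(\phi)$ be the set of formulas on paths that start with $\phi$. It does
not depend on the label.

\begin{lemma}[Closure]
\label{lem:closure}
$F(\phi)$ has at most $\len(\phi)$ members, each of length at most
$\len(\phi)^2$.
\end{lemma}

The procedure is shown in Table~\ref{tab:alg}. Its third clause explores the
alternatives that R$^-$ generates from $\lnot\phi$, and passes the guards and
exits to recursive calls. These calls are independent of each other, because a
position already fixes the value of every variable in $P$.

\begin{table}
\centering
\begin{tabular}{r@{\quad}p{10.3cm}}
   & \textbf{function} $\chk\tuple{U,\phi}$\\
1: & \textbf{if} $\phi$ is a variable $p$, \textbf{return} whether $p \in U$\\
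2: & \textbf{if} $\phi=\lnot\psi$, \textbf{return} the opposite of
     $\chk\tuple{U,\psi}$\\
3: & \textbf{otherwise}, search $2^P \times F(\phi)$ for a path from
     $\tuple{U,\phi}$ to an exit, such that $\chk$ returns true on all the
     guards and false on the exit; \textbf{return} false if there is such a
     path, and true if there is none
\end{tabular}
\medskip
\caption{The procedure, called on $\tuple{V \cap P,\phi_0}$.}
\label{tab:alg}
\end{table}

\begin{theorem}[Termination and Correctness]
\label{thm:correct}
The call $\chk\tuple{V\cap P,\phi_0}$ halts. It returns true if and only if
$V \models \phi_0$, that is, if and only if $(V,\phi_0)$ has no closed tableau
in the sense of Definitions~\ref{def:tableau}--\ref{def:closed}.
\end{theorem}

The two bounds come from two standard ways to decide reachability: marking the
visited positions, and recursively trying all midpoints.

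\begin{theorem}[Complexity]
\label{thm:complexity}
Let $n=\len(\phi_0)$ and $k=|P| \leq n$. The procedure has a deterministic
implementation running in time $2^k n^{O(1)}$ on a random access machine. It has
a second deterministic implementation running in space $n^{O(1)}$.
\end{theorem}

The same bounds hold for satisfiability. The first implementation evaluates
$\phi_0$ at all $U \subseteq P$ at once, and the second can try them in turn.
Polynomial space matches the known lower bound: model checking is PSPACE-hard
already without the star \cite{HLMT}.

\section{Discussion and Conclusion}
\label{sec:conclu}

Theorems~\ref{thm:sound} and~\ref{thm:complete} give (A), with the corrections
(C1)--(C3) when stars are present. Theorems~\ref{thm:correct}
and~\ref{thm:complexity} give (B), with the space bound extended to all formulas.

\paragraph{Comparisons.}
In \cite{dLH} the development is carried out twice, without and with the star.
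Completeness is argued connective by connective, by an induction that counts
the length of the label, a measure that need not decrease at a star. The two
algorithms have about forty lines each and need separate termination and
complexity arguments; the second compares sets of formulas across the whole
tableau. Here two schemata cover twelve rules, labels are absent from the
induction measure, and one graph search gives both bounds.

The algorithm of \cite{BHST} has three mutually recursive functions, for
formulas, programs and powers of programs, and it does not address (A). Its key
device, Savitch's midpoint recursion \cite{Savitch}, is also ours. We apply it
to the graph already used for (A), so no further case analysis on programs is
needed for correctness. Tableaux for \pdl\ satisfiability
\cite{Pratt,DGM,AGW,GW} solve a harder problem. They must construct a model, and
so must handle sets of formulas together. This is the machinery that model
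checking can do without.

\paragraph{Origin of the Ingredients.}
Our steps and Definition~\ref{def:fulfil} adapt the relation
$\rightsquigarrow$ and the fulfilling chains of
\cite[Definitions~2.8 and~2.9]{AGW}, and the paths of Lemma~\ref{lem:reach}
correspond to the witness chains of that paper. The loop in
Example~\ref{ex:star} is of the kind called an ``at a world'' cycle there.
Expanding an eventuality even when an alternative is already present, as in
(C1), is also done in \cite{GW}. Grouping rules into dual schemata follows
Smullyan \cite{Smullyan}. Choosing by distance is a simple case of the signature
method of Streett and Emerson \cite{SE}. Lemma~\ref{lem:closure} is the closure
count of Fischer and Ladner \cite{FL}, and the first implementation is the usual
bottom-up method of model checking; compare \cite{CS}.

\appendix
\section{Proofs}

\begin{proofof}{Lemma~\ref{lem:shape} (Shape)}
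A step from a box changes only the leading modality. It deletes it, or replaces
it by one or two modalities whose programs are subprograms of the old one.
Hence every formula on a path from $\theta$ has the form
$[\pi_1]\cdots[\pi_m]\chi$, where $m \geq 0$, the programs $\pi_i$ occur in
$\theta$, and $\chi$ is a subformula of $\theta$. This gives (1). Likewise, until
a path from $[\pi]\phi$ visits $\phi$, its formulas have the form
$[\pi_1]\cdots[\pi_m]\phi$ with $m \geq 1$. These are not exits, which gives (2).
\end{proofof}

\begin{proofof}{Lemma~\ref{lem:reach} (Reachability)}
(1) In each row of Table~\ref{tab:steps}, the truth of $x$ and of the guard, if
any, implies that of $y$.

(2) We first show, by induction on $\pi$ and for all $\sigma$ and $\phi$:
\begin{quote}
if $(V^\sigma,W) \in \sem{\pi}$, then an enabled path leads from
$\tuple{\sigma,[\pi]\phi}$ to some $\tuple{\tau,\phi}$ with $V^\tau=W$.
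\end{quote}
For an assignment or a test, take the only step. For $\pi_1\cup\pi_2$, step to
a $[\pi_i]\phi$ with $(V^\sigma,W) \in \sem{\pi_i}$ and use the hypothesis. For
$\pi_1;\pi_2$, step to $[\pi_1][\pi_2]\phi$ and use the hypothesis twice. For
$\pi^\ast$, the valuation $W$ is reached by finitely many executions of $\pi$.
For each of them, step to $[\pi][\pi^\ast]\phi$ and use the hypothesis to return
to $[\pi^\ast]\phi$ at the next valuation. Then step to $\phi$.

So from a false box $\tuple{\sigma,[\pi]\phi}$ an enabled path leads to a false
$\tuple{\tau,\phi}$. From a false conjunction, a step leads to a false conjunct.
In both cases the length decreases, so by repeating we reach a false exit.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:sound} (Soundness)}
For false $x$, let $d(x)$ be the least number of steps in an enabled path from
$x$ to a false exit. It exists by Lemma~\ref{lem:reach}(2).

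Given a tableau, we select a branch $b$ of true formulas. Those at the root are
true, since $V \models \phi_0$. The literals added for an assignment are true,
and R$\lnot$ and RP preserve truth. At an application of R$^+$ with a false
guard $g$, select $\lnot g$. At any other application of R$^+$, take the
successors of the premise, which are true by Lemma~\ref{lem:reach}(1). At an
application of R$^-$ to $\lnot x$, select the first step $x \to y$ of a shortest
enabled path to a false exit. Its guard, if any, is true. Moreover $y$ is false
by Lemma~\ref{lem:reach}(1), and $d(y)<d(x)$.

As its members are true, $b$ has no contradictory pair. Suppose that $b$ is
saturated and contains $\lnot x$, where $x=\tuple{\sigma,[\pi^\ast]\phi}$. Then
R$^-$ is applied to $\lnot x$ on $b$, and we selected a step $x \to y$ there. If
$y$ is compound, the same holds of $\lnot y \in b$, and so on. Since $d$
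decreases, these steps form a path to an exit. Its guards and the negations of
all its members are in $b$. By Lemma~\ref{lem:shape}(2) it visits $\phi$, and
its part up to the first visit fulfils the eventuality. Thus $b$ is open.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:complete} (Completeness)}
Build a tableau by applying at each node a rule instance that has waited
longest among those not yet applied above it, stopping only if there is none.
Finitely many instances are available at each node, so every branch is
saturated. By assumption, some branch $b$ is open. We show by induction on
length that every member of $b$ is true. This applies in particular to
$\tuple{(),\phi_0}$.

\smallskip\noindent\emph{Literals.}
For each label $\sigma$ in $b$ and each $p \in P$, the true one of
$\tuple{\sigma,p}$ and $\tuple{\sigma,\lnot p}$ is in $b$. Indeed, for the empty
label it is at the root. A label $\sigma\alpha$ is introduced by a rule applied
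at $\sigma$. That rule adds the true literal if $p \in \dom(\alpha)$, and
otherwise RP copies it from $\sigma$. Since $b$ is open and mentions only
variables in $P$, it contains no false literal.

\smallskip\noindent\emph{Double negations.}
If $\lnot\lnot x \in b$, then $x \in b$, so $x$ is true by the induction
hypothesis.

\smallskip\noindent\emph{Compound formulas.}
Suppose that a compound $x \in b$ is false. By Lemma~\ref{lem:reach}(2), an
enabled path leads from $x$ to a false exit $e$. Now $e$ and the negations of
the guards are false, and they are shorter than $x$ by
Lemma~\ref{lem:shape}(1). So none of them is in $b$. But as no negated guard is
in $b$, rule R$^+$ puts each member of the path into $b$ in turn, including $e$.
This is a contradiction.

\smallskip\noindent\emph{Negated compound formulas.}
Let $\lnot x \in b$ with $x$ compound. It suffices to show that $b$ supports a
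path from $x$ to some $y$ shorter than $x$. For then $\lnot y$ and the guards
are in $b$ and, by Lemma~\ref{lem:shape}(1), are all shorter than $\lnot x$. So
they are true, and $x$ is false by Lemma~\ref{lem:reach}(1).

If $x$ is a conjunction, R$^-$ provides such a path of one step. For boxes we
show, by induction on $\pi$ and for all $\sigma$ and $\phi$, that if
$\tuple{\sigma,\lnot[\pi]\phi} \in b$, then $b$ supports a path from
$\tuple{\sigma,[\pi]\phi}$ to some $\tuple{\tau,\phi}$. For a star this holds by
fulfilment. In the other cases R$^-$ provides a supported first step. This is
the whole path for an assignment or a test. We extend it by using the hypothesis
once for $\cup$, and twice for sequential composition.
\end{proofof}

\begin{proofof}{Lemma~\ref{lem:closure} (Closure)}
Let $G(\pi,\phi)$ be the set of formulas reachable from $[\pi]\phi$ without
visiting $\phi$. Apart from $[\pi]\phi$ itself, it has no members if $\pi$ is an
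assignment or a test, and otherwise its members lie in
\[
\begin{array}{l@{\qquad}l}
G(\pi_1,\phi) \cup G(\pi_2,\phi) & \text{if } \pi=\pi_1\cup\pi_2,\\
G(\pi_1,[\pi_2]\phi) \cup G(\pi_2,\phi) & \text{if } \pi=\pi_1;\pi_2,\\
G(\pi_1,[\pi_1^\ast]\phi) & \text{if } \pi=\pi_1^\ast.
\end{array}
\]
For the last line, consider the path after its last visit to
$[\pi_1^\ast]\phi$. By induction, $|G(\pi,\phi)| \leq \len(\pi)$. Now
$F([\pi]\phi) \subseteq G(\pi,\phi) \cup F(\phi)$ and
$F(\phi_1\land\phi_2)=\{\phi_1\land\phi_2\} \cup F(\phi_1) \cup F(\phi_2)$,
while $F(\phi)=\{\phi\}$ for an exit. Hence $|F(\phi)| \leq \len(\phi)$.

Each member of $F(\phi)$ is therefore reached in fewer than $\len(\phi)$ steps.
Only the unfolding of a star $\pi^\ast$ occurring in $\phi$ increases the
length, and it does so by $\len(\pi^\ast) \leq \len(\phi)$.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:correct} (Termination and Correctness)}
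We show by induction on the subformula $\phi$ of $\phi_0$ that, for every
$\sigma$, the call $\chk\tuple{V^\sigma\cap P,\phi}$ halts with the truth value
of $\tuple{\sigma,\phi}$. Clauses 1 and 2 are immediate. In clause 3 the graph
is finite by Lemma~\ref{lem:closure}, and the recursive calls are on proper
subformulas by Lemma~\ref{lem:shape}(1). Since
$(W\cap P)^\alpha=W^\alpha\cap P$ for every valuation $W$ and every $\alpha$ in
$\phi_0$, the paths from $\tuple{V^\sigma\cap P,\phi}$ are exactly the images of
the paths from $\tuple{\sigma,\phi}$. So the search succeeds iff an enabled path
leads from $\tuple{\sigma,\phi}$ to a false exit. By Lemma~\ref{lem:reach}, this
holds iff $\tuple{\sigma,\phi}$ is false. The statement about tableaux follows
from Theorems~\ref{thm:sound} and~\ref{thm:complete}.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:complexity} (Complexity)}
There are at most $n$ subformulas. By Lemma~\ref{lem:closure}, the graph for
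each of them has at most $n2^k$ positions. Each position has polynomial size and
at most two outgoing steps.

\smallskip\noindent\emph{Time.}
Treat the subformulas $\phi$ in order of length, tabulating
$\chk\tuple{U,\phi}$ for all $U \subseteq P$. In clause 3, the values of the
guards and exits are already in the table. Delete the steps with a false guard.
One backward search from the false exits then settles all $U$ at once. In total
this takes $O(n^2 2^k)$ operations on positions.

\smallskip\noindent\emph{Space.}
Let $R_0(u,v)$ hold if $u=v$, or if there is a step $u \to v$ whose guard, if
any, passes $\chk$. Let $R_{i+1}(u,v)$ hold if $R_i(u,w)$ and $R_i(w,v)$ hold
for some position $w$. Thus $R_i$ is reachability in at most $2^i$ such steps,
and $R_h$ is reachability for $h=k+\lceil\log_2 n\rceil$. Execute clause 3 by
trying each exit in turn and evaluating $R_h$ recursively, reusing space for
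successive choices of $w$. A call of $\chk$ then stores the list $F(\phi)$ and
$O(h)$ positions, apart from its own calls of $\chk$. These calls are nested at
most $n$ deep, so the total space is polynomial in $n$.
\end{proofof}

\end{document}
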